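# A Short Proof of the Saddle-Point Theorem for Closed Proper Convex Programs

Claude

*Autonomous unpublished manuscript*

1. **Introduction.** Consider minimizing $f_0(x)$ under the constraints $f_i(x)\leqq 0$, $i=1,\dots,m$. A saddle-point of the Lagrangian $f_0+\sum u_i^*f_i$ must satisfy the constraints, since otherwise one could increase the Lagrangian by raising the price $u_i^*$ of a violated constraint. In the generalized programs of Rockafellar [**5**] there is no list of constraints to say how the prices should be changed. We shall show that a single minimization supplies the right change, and that this is enough to prove the main result of [**5**].

A generalized program is given by a bifunction $F$ from $R^m$ to $R^n$, or equivalently by its graph function $f(u,x)=(Fu)(x)$, the cost of the decision $x$ under the perturbation $u$. Throughout, $F$ is *closed, proper and convex*. By this we mean that $f$ is a lower semicontinuous convex function from $R^{m+n}$ to $(-\infty,+\infty]$ which is not identically $+\infty$. Put

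$$p(u)=\inf_x f(u,x),\qquad L(u^*,x)=\inf_u\{f(u,x)+\langle u,u^*\rangle\}. \tag{1.1}$$

In [**5**] these functions are written $\inf F$ and $\langle u^*,F_*x\rangle$. The program (P) is to minimize $f(0,\cdot)$, and $L$ is its *Lagrangian*. We call $x$ an *optimal solution* to (P) if $p(0)$ is finite and equals $f(0,x)$. We call $u^*$ a *Kuhn-Tucker vector* for (P) if $p(0)$ is finite and

$$p(u)+\langle u,u^*\rangle\geqq p(0),\quad\forall u\in R^m. \tag{1.2}$$

The main result of [**5**] identifies the saddle-points of $L$ with the pairs formed by a Kuhn-Tucker vector and an optimal solution, and draws the consequences for the dual program. It is stated and proved in full in §4. Apart from definitions and weak duality, the proof needs only the lemma of §2, which comes from minimizing $e^{h(u)}+\frac12|u|^2$ for a convex function $h$. The same lemma gives the two duality theorems of [**5**, §3], and we include these in §3. No theorem of convex analysis is assumed. The correspondence in [**5**] between bifunctions and concave-convex functions is not needed and is not treated.

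The proofs for [**5**] appeared in [**6**]; see especially Theorems 29.3, 30.3 and 30.5. Later treatments include Rockafellar and Wets [**8**, Chapter 11] and Vielma [**9**, §2]. All the proofs known to us obtain the saddle-point theorem from the identity $\sup_{u^*}L(u^*,x)=f(0,x)$, which is Fenchel's biconjugation theorem [**3**]. The usual proof of that theorem has three steps:

- separate a point from a closed convex set, for instance by finding a nearest point;
- apply this to the epigraph to get one affine minorant;
- separate again at the point of interest, and use that minorant to tilt the hyperplane if it is vertical.

The vertical case arises here because the finiteness of $f(0,x)$ is part of what must be proved. Our lemma takes about as much work as the first step alone. The other two steps are replaced by the one line (4.4).

One may also define a closed function to be a supremum of affine functions, as [**5**] does before identifying closedness with lower semicontinuity. This moves the three steps into that identification. A supremum of affine functions is plainly lower semicontinuous, so our proof covers both definitions without assuming that they agree.

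The ingredients have earlier sources. Minimizing a convex function plus a square is Moreau's proximal construction [**4**], and our lemma amounts to his optimality condition for the function $e^h$. Composition with the exponential is a known way of making a convex function bounded below; it is used, for example, by Dudík, Schapire and Telgarsky [**2**]. The price change in §4 is of the kind made in the method of multipliers, whose proximal interpretation is due to Rockafellar [**7**]. The closest earlier treatment we know is that of Bauschke and Combettes [**1**, Chapters 9 and 13], who obtain affine minorants and biconjugation by projecting onto the epigraph. What we have not found elsewhere is the use of the proximal point of $e^h$ to prove these theorems directly.

2. **Convex functions and their exponentials.** Let $h$ be a proper lower semicontinuous convex function on $R^k$.

**Lemma.** *There is a point $w$ at which $h$ is finite and such that, with $\lambda=e^{-h(w)}>0$,*

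$$\inf_u\{h(u)+\langle u,\lambda w\rangle\}=h(w)+\lambda|w|^2. \tag{2.1}$$

*Proof.* Let $E(u)=e^{h(u)}+\frac12|u|^2$, where $e^{+\infty}=+\infty$. This function is lower semicontinuous, finite somewhere, and at least $\frac12|u|^2$. Its sublevel sets are therefore compact, and it attains its minimum at some $w$ with $h(w)$ finite. If $h(u)$ is finite and $0\leqq t\leqq1$, the convexity of $h$ gives

$$E(w)\leqq E(w+t(u-w))\leqq e^{h(w)+t(h(u)-h(w))}+\tfrac12|w+t(u-w)|^2.$$

The right side is a smooth function of $t$ which equals $E(w)$ at $t=0$. Its derivative there is thus nonnegative:

$$e^{h(w)}(h(u)-h(w))+\langle u-w,w\rangle\geqq0.$$

Multiplying by $\lambda$, we get $h(u)+\langle u,\lambda w\rangle\geqq h(w)+\lambda|w|^2$. This holds also when $h(u)=+\infty$, and it is an equality when $u=w$. ∎

The exponential serves two purposes. It is bounded below, so no minorant of $h$ has to be found in advance. Its derivative never vanishes, so no vertical case occurs.

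For the duality theorems, though not for the saddle-point theorem, we need Fenchel's theorem in the form

$$\sup_y\inf_u\{h(u)+\langle u,y\rangle\}=h(0). \tag{2.2}$$

To prove it, note first that taking $u=0$ gives "$\leqq$". Given a real $\alpha<h(0)$, choose $\delta>0$ such that $h(u)>\alpha$ whenever $|u|<\delta$. Apply the lemma to $h-\alpha+2\log\delta$. The added constant cancels from the two sides of (2.1), so (2.1) holds for $h$, some $w$, and

$$\lambda=\delta^{-2}e^{\alpha-h(w)}.$$

If $|w|<\delta$, the right side of (2.1) is at least $h(w)>\alpha$. Otherwise it is at least $h(w)+e^{\alpha-h(w)}>\alpha$, since $e^s>s$. Thus the infimum in (2.2) exceeds $\alpha$ for $y=\lambda w$. This proves (2.2), whether or not $h(0)$ is finite.

3. **Dual programs and normality.** Following [**5**], define the *adjoint* of $F$ by

$$(F^*x^*)(u^*)=\inf_{u,x}\{f(u,x)-\langle x,x^*\rangle+\langle u,u^*\rangle\}, \tag{3.1}$$

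and put

$$g(u^*)=(F^*0)(u^*),\qquad q(x^*)=\sup_{u^*}(F^*x^*)(u^*).$$

The dual program (P\*) is to maximize $g$. We call $u^*$ an *optimal solution* to (P\*) if $q(0)$ is finite and equals $g(u^*)$. We call $x$ a *Kuhn-Tucker vector* for (P\*) if $q(0)$ is finite and

$$q(x^*)+\langle x,x^*\rangle\leqq q(0),\quad\forall x^*\in R^n. \tag{3.2}$$

Let $\operatorname{cl}p$ be the supremum of the affine minorants of $p$, and $\operatorname{cl}q$ the infimum of the affine majorants of $q$. Then (P) is *normal* if $(\operatorname{cl}p)(0)=p(0)$, and (P\*) is *normal* if $(\operatorname{cl}q)(0)=q(0)$. One says that *normality holds* if both are normal and $p(0)=q(0)$.

Three relations can be read off from (3.1). Taking the infimum in either order, with $x^*=0$, gives

$$g(u^*)=\inf_xL(u^*,x)=\inf_u\{p(u)+\langle u,u^*\rangle\}. \tag{3.3}$$

In particular, $u^*$ is a Kuhn-Tucker vector for (P) exactly when $g(u^*)$ and $p(0)$ are finite and equal. Taking $u=0$ in (3.1) gives

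$$q(x^*)+\langle x,x^*\rangle\leqq f(0,x),\quad\forall x,\ \forall x^*. \tag{3.4}$$

The case $x^*=0$ of this yields weak duality:

$$g(u^*)\leqq q(0)\leqq p(0)\leqq f(0,x),\quad\forall u^*,\ \forall x. \tag{3.5}$$

Nothing further in this section is used in §4.

**Duality theorems.** *Let $F$ be closed, proper and convex. Then*

$$(\operatorname{cl}p)(0)=q(0),\qquad(\operatorname{cl}q)(0)=p(0). \tag{3.6}$$

*Hence the normality of* (P), *the normality of* (P\*), *and the equality $p(0)=q(0)$ are equivalent, infinite values being allowed. When they hold, the Kuhn-Tucker vectors for either program are exactly the optimal solutions to the other.*

*Proof.* Fix $x$ and apply (2.2) on $R^{m+n}$ to $h(u,z)=f(u,x+z)$. For $y=(u^*,-x^*)$ the inner infimum is $(F^*x^*)(u^*)+\langle x,x^*\rangle$. Therefore

$$\sup_{x^*}\{q(x^*)+\langle x,x^*\rangle\}=f(0,x). \tag{3.7}$$

By (3.3), the affine function $\alpha-\langle\cdot,u^*\rangle$ minorizes $p$ exactly when $\alpha\leqq g(u^*)$. By (3.7), the affine function $\beta-\langle x,\cdot\rangle$ majorizes $q$ exactly when $\beta\geqq f(0,x)$. The supremum of all such $\alpha$ is $q(0)$, and the infimum of all such $\beta$ is $p(0)$. This is (3.6).

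Now let $p(0)=q(0)$. If this value is infinite, neither program has Kuhn-Tucker vectors or optimal solutions. If it is finite, (3.3) and (3.7) turn the two Kuhn-Tucker conditions into $g(u^*)=p(0)$ and $f(0,x)=q(0)$. These are the conditions for optimality in (P\*) and in (P), respectively. ∎

4. **Lagrangian functions and saddle-points.** The pair $(u^*,x)$ is a *saddle-point* of $L$ if

$$L(v^*,x)\leqq L(u^*,x)\leqq L(u^*,z),\quad\forall v^*\in R^m,\ \forall z\in R^n. \tag{4.1}$$

The value $L(u^*,x)$ is not assumed to be finite.

**Saddle-point theorem.** *Let $F$ be closed, proper and convex. For $(u^*,x)$ to be a saddle-point of $L$, it is necessary and sufficient that $u^*$ be a Kuhn-Tucker vector for* (P) *and $x$ an optimal solution to* (P). *When this is so, normality holds,*

$$L(u^*,x)=p(0)=q(0), \tag{4.2}$$

*$u^*$ is an optimal solution to* (P\*), *and $x$ is a Kuhn-Tucker vector for* (P\*).

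*Proof.* Since $f$ is proper, we always have $g(u^*)<+\infty$ and $f(0,x)>-\infty$. By (3.5), then, $u^*$ is a Kuhn-Tucker vector and $x$ an optimal solution for (P) if and only if

$$g(u^*)=f(0,x), \tag{4.3}$$

the common value being automatically finite.

Suppose that $(u^*,x)$ is a saddle-point, and let $h(u)=f(u,x)+\langle u,u^*\rangle$. By (3.3) and the right half of (4.1),

$$\inf h=L(u^*,x)=g(u^*)<+\infty.$$

Thus $h$ is proper, as well as lower semicontinuous and convex. Take $w$ and $\lambda$ from the lemma. The left half of (4.1) gives

$$h(w)+\lambda|w|^2=L(u^*+\lambda w,x)\leqq L(u^*,x)\leqq h(w). \tag{4.4}$$

Hence $w=0$, and equality holds throughout. So $g(u^*)=h(0)=f(0,x)$, which is (4.3).

Conversely, if (4.3) holds, then (1.1) and (3.3) give

$$L(v^*,x)\leqq f(0,x)=g(u^*)\leqq L(u^*,z),\quad\forall v^*,\ \forall z.$$

The choice $v^*=u^*$, $z=x$ shows that the middle value is $L(u^*,x)$. Thus $(u^*,x)$ is a saddle-point.

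Finally, under (4.3) all four terms of (3.5) are finite and equal. This proves (4.2) and the optimality of $u^*$ in (P\*). It also turns (3.4) into (3.2), so $x$ is a Kuhn-Tucker vector for (P\*). The inequalities (1.2) and (3.2) now exhibit an affine minorant of $p$ and an affine majorant of $q$, each exact at $0$. Both programs are therefore normal. ∎
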